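\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\hatx}{\hat{x}}
\newcommand{\hatX}{\hat{X}}
\newcommand{\cX}{\hat{\mathcal{X}}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of Critical Slowing Down\\
in Rate-Distortion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arimoto-Blahut algorithm becomes slow when the optimal representation
of a source is about to lose a letter. Agmon, Benger, Ordentlich and Tishby
explained this by a theorem that expresses the convergence time, for most
initial conditions near a solution, through the largest eigenvalue of the
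algorithm's Jacobian. We give a short, self-contained proof of their theorem.
Adding a quadratic term to the norm of the error, and subtracting it from the
slowest component, yields two quantities that obey the same one-step bounds
as in the linearized iteration. No invariant cone, eigenvalue separation or
linearizing coordinate is needed. The conclusion is also sharper: the number
of iterations is determined up to a bounded additive term.
\end{abstract}

\section{Introduction}

A rate-distortion (RD) problem consists of a source $X\sim p(x)$ on a finite
alphabet $\mathcal X$, a representation alphabet $\cX$ of $m$ letters, and a
distortion measure $d:\mathcal X\times\cX\to[0,\infty)$. The task is to find
a test channel of least mutual information $I(X;\hatX)$ among those that meet
a bound on $\mathbb E[d(X,\hatX)]$~\cite{berger,cover}. The standard numerical
method is the Arimoto-Blahut (AB) algorithm~\cite{arimoto,blahut}.

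As the bound varies, letters enter and leave the support of the optimal
$\hatX$. Agmon, Benger, Ordentlich and Tishby~\cite{abot} showed that the
algorithm undergoes \emph{critical slowing down} near these
\emph{topological transitions}. Their main result~\cite[Theorem~5]{abot}
concerns a solution of full support, at which the Jacobian of one AB step has
largest eigenvalue $\lmax$. It says that, from most nearby initial conditions,
accuracy $\varepsilon$ is reached after about $\log\varepsilon/\log\lmax$
iterations.

The hard part is the lower bound, since the nonlinear terms might cancel the
slowest component of the error. In this work we exclude such a cancellation
with a single inequality. The squared error contracts by a factor of about
$\lmax^2$ per step, which is strictly better than $\lmax$, and this surplus
pays for the whole Taylor remainder. The upper and lower bounds then take one
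line each. We use no result of~\cite{abot}, and assume only the textbook
optimality conditions of RD, Taylor's theorem and basic linear algebra.

\section{Related Work}

The proof in~\cite[Appendix~D]{abot} brackets $\lmax$ between two auxiliary
rates. It shows by induction that the error remains in a cone around the
slowest eigenvector, using the gap to the next eigenvalue; a repeated top
eigenvalue calls for a modification. Three admissible radii result, two of
which depend on the direction of the initial error, and a decomposition of the
ball into directions gives the volume estimate. Agmon~\cite{agmon} later
observed that the theorem applies in other coordinates as well. We are not
aware of a published simplification of its proof.

Upper bounds of this kind are classical. By Ostrowski's theorem, the spectral
radius of the Jacobian at an attracting fixed point is the \emph{worst-case}
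convergence factor~\cite[Section~10.1]{ortega}. For channel capacity,
Yu~\cite{yu} and Nakagawa et al.~\cite{nakagawa} analyzed the spectrum of the
AB Jacobian, and the latter bound the error by $O(\theta^k)$ for each
$\theta>\lmax$. The RD iteration coincides with the maximum-likelihood
iteration for mixture proportions, whose local convergence was studied by
Peters and Walker~\cite{peters}. Recently, Wang~\cite{wang} treated the RD
Jacobian as a self-adjoint operator and derived a one-step contraction bound
that is asymptotically tight along the slowest direction. The symmetrization
in Section~\ref{sec:jacobian} is not new: it appears as a matrix similarity
in~\cite{nakagawa,abot}, and with the present inner product in~\cite{wang}.

The use of $\lambda^2<\lambda$ to control a quadratic remainder comes from the
standard proof of Koenigs' linearization theorem~\cite{koenigs},
\cite[Section~8]{milnor}. There one constructs, as a limit of rescaled
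iterates, a function that each step multiplies by exactly $\lambda$. Kvalheim
and Revzen~\cite{kvalheim} give general existence theorems for such functions
in several variables, from which the lower bound could also be deduced. We
avoid this construction by observing that two explicit functions, each
satisfying the equation as an inequality, are enough. They play the roles of
the Lyapunov and Chetaev functions of stability
theory~\cite[Chapter~4]{khalil}.

\section{The Jacobian at a Rate-Distortion Solution}
\label{sec:jacobian}

We discard source letters of probability zero and fix $\beta>0$. A solution of
the RD problem is a test channel that minimizes
\begin{equation}\label{eq:lagrangian}
  I(X;\hatX)+\beta\,\mathbb E[d(X,\hatX)] .
\end{equation}
We keep the standing assumption of~\cite[Section~III]{abot} that its output
distribution, a point $p_\beta$ of the simplex $\Delta\cX$, is \emph{unique}.
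For $u\in\mathbb R^m$ put
\begin{equation}
  Z_u(x):=\sum_{\hatx}u(\hatx)\,e^{-\beta d(x,\hatx)},
  \qquad Z:=Z_{p_\beta}.
\end{equation}
The optimality conditions~\cite{berger,cover} state that the minimizing
channel is $p_\beta(\hatx|x)=p_\beta(\hatx)e^{-\beta d(x,\hatx)}/Z(x)$.
Averaging over $x$ gives
\begin{equation}\label{eq:one}
  \sum_x p(x)\frac{e^{-\beta d(x,\hatx)}}{Z(x)}=1
  \qquad\text{for }\hatx\in\supp p_\beta .
\end{equation}
Thus $p_\beta$ is a fixed point of the AB step
\begin{equation}\label{eq:AB}
  [AB(q)](\hatx):=q(\hatx)\sum_x p(x)\frac{e^{-\beta d(x,\hatx)}}{Z_q(x)} .
\end{equation}

Following~\cite{abot}, consider the matrix
\begin{equation}\label{eq:A}
  A_{\hatx\hatx'}:=p_\beta(\hatx')\sum_x p(x)
  \frac{e^{-\beta d(x,\hatx)}\,e^{-\beta d(x,\hatx')}}{Z(x)^2} .
\end{equation}
Let $H\subset\mathbb R^m$ be the space of vectors whose coordinates sum to
zero. When $p_\beta$ has full support, we equip $\mathbb R^m$ with
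\begin{equation}\label{eq:inner}
  \langle u,w\rangle:=\sum_{\hatx}\frac{u(\hatx)w(\hatx)}{p_\beta(\hatx)},
  \qquad \|u\|:=\langle u,u\rangle^{1/2}.
\end{equation}
The next statement collects what we need about the Jacobian (see
Appendix~\ref{app:jacobian}).

\begin{proposition}\label{prop:jacobian}
  Suppose that $p_\beta$ has full support. The Jacobian of $AB$ at $p_\beta$
  is $J=I-A^\intercal$. It is self-adjoint for~\eqref{eq:inner}, its
  eigenvalues lie in $[0,1)$, and its range lies in $H$. If $m\ge2$, then
  $J\ne0$.
\end{proposition}

The eigenvalue $1$ is absent because moving $p_\beta$ along a corresponding
eigenvector would produce a second solution. This observation replaces the
induction on kernel vectors in~\cite[Appendix~B]{abot}. It also recovers the
two structural results~\cite[Theorems~1 and~4]{abot}, which the main proof
does not require (see Appendix~\ref{app:rest}).

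\begin{corollary}\label{cor:kernel}
  For a solution of any support, $A$ is diagonalizable, its eigenvalues lie
  in $[0,1]$, and $\dim\ker A=m-|\supp p_\beta|$.
\end{corollary}

\section{Convergence Time of Arimoto-Blahut}
\label{sec:time}

Given $p_0\in\Delta\cX$, let $p_{k+1}:=AB(p_k)$, and call $h_k:=p_k-p_\beta$
the error. Define
\begin{align}
  k(p_0,\varepsilon)&:=\min\{k\ge0:\|h_k\|_1<\varepsilon\},\\
  B(\delta)&:=\{q\in\Delta\cX:\|q-p_\beta\|_1\le\delta\},
\end{align}
and write $\mathcal U(B(\delta))$ for the uniform distribution on $B(\delta)$.

In this section $p_\beta$ has full support and $m\ge2$.\footnote{For $m=1$ the
simplex is a point, $k(p_0,\varepsilon)=0$ and $\lmax=0$, so the theorem below
is trivial with the reading $1/(-\log0)=0$.} By
Proposition~\ref{prop:jacobian}, the largest eigenvalue of $J$ is
$\lambda:=\lmax=1-\lambda_0\in(0,1)$, where $\lambda_0$ is the smallest
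eigenvalue of $A$. Fix any unit vector $v$ with $Jv=\lambda v$. Then $v\in H$,
and for every $h$
\begin{equation}\label{eq:linear}
  \|Jh\|\le\lambda\|h\|,\qquad
  \langle v,Jh\rangle=\lambda\langle v,h\rangle .
\end{equation}
If the iteration were exactly $h_{k+1}=Jh_k$, we would have
\begin{equation}\label{eq:ideal}
  \lambda^k|\langle v,h_0\rangle|\le\|h_k\|\le\lambda^k\|h_0\| ,
\end{equation}
which fixes the convergence time whenever $\langle v,h_0\rangle\ne0$. The true
iteration behaves in the same way.

\begin{theorem}\label{thm:main}
  Suppose that $p_\beta$ has full support. There is a set $G\subset\Delta\cX$,
  of probability $1-O(\delta)$ under $\mathcal U(B(\delta))$, such that for
  each fixed $p_0\in G$
  \begin{equation}\label{eq:time}
    k(p_0,\varepsilon)=\frac{-\log\varepsilon}{-\log\lmax}+O(1)
    \qquad\text{as }\varepsilon\to0^+ .
  \end{equation}
  In particular,
  \begin{equation}\label{eq:main}
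    \Pr_{p_0\sim\mathcal U(B(\delta))}\!\left(
      \lim_{\varepsilon\to0^+}\frac{k(p_0,\varepsilon)}{-\log\varepsilon}
      =\frac{1}{-\log\lmax}\right)
    \underset{\delta\to0}{\longrightarrow}1 .
  \end{equation}
\end{theorem}

This contains~\cite[Theorem~5]{abot}, which is~\eqref{eq:main} with the
equality relaxed to agreement within an arbitrary fixed $a>0$.

The proof rests on the fact that~\eqref{eq:ideal} survives the nonlinearity,
at the price of a quadratic correction that does not grow with $k$ (see
Appendix~\ref{app:main}).

\begin{lemma}\label{lem:sandwich}
  There is a constant $M>0$ such that the functions
  \begin{equation*}
    L(h):=|\langle v,h\rangle|-M\|h\|^2,\quad U(h):=\|h\|+M\|h\|^2
  \end{equation*}
  satisfy, whenever $\|h_0\|\le1/M$,
  \begin{equation}\label{eq:sandwich}
    \lambda^kL(h_0)\le\|h_k\|\le\lambda^kU(h_0)
    \qquad\text{for all }k\ge0 .
  \end{equation}
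\end{lemma}

We take $G:=\{p_0\in\Delta\cX:L(p_0-p_\beta)>0\}$. Geometrically, $G$ is cut
out by two open balls of radius $1/(2M)$, centered at $p_\beta\pm v/(2M)$.
They touch at $p_\beta$ from opposite sides, and so cover all but a thin slice
of any small ball around it.

\section{Slowing Down Near Topological Transitions}

To pass from Theorem~\ref{thm:main} to critical slowing down, one needs
$\lambda_0\to0$. In~\cite{abot} this is obtained by tracking the multiplicity
of the eigenvalue $0$. A single Rayleigh quotient gives it directly (see
Appendix~\ref{app:rest}).

\begin{proposition}\label{prop:slow}
  If $p_\beta$ has full support, then
  \begin{equation}
    \lambda_0\le\frac{\min_{\hatx}p_\beta(\hatx)}{\min_xp(x)} .
  \end{equation}
\end{proposition}

Assume, as in~\cite{abot}, that $p_\beta$ is continuous in $\beta$ and that
$|\supp p_{\beta^-}|<|\supp p_{\beta^+}|$ for all $\beta^-<\beta_c<\beta^+$
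close to some $\beta_c$. Continuity gives
$\supp p_{\beta_c}\subset\supp p_{\beta^-}$, so $p_{\beta^+}$ uses a letter
that $p_{\beta_c}$ does not. Its smallest positive mass therefore tends to $0$
as $\beta^+\downarrow\beta_c$. By Proposition~\ref{prop:slow}, applied to the
problem restricted to $\supp p_{\beta^+}$, the coefficient $1/(-\log\lmax)$
in~\eqref{eq:time} diverges for the algorithm run on that support.

\section{Discussion}

The argument never follows the direction of the error. For this reason the
multiplicity of $\lmax$ and its distance from the other eigenvalues play no
part, and one set $G$ serves for every tolerance $a$. The existence of the
limit in~\eqref{eq:main} and the local convergence of the algorithm are both
by-products of~\eqref{eq:sandwich}.

Like the original theorem, ours is a statement at fixed $\beta$. The constant
$M$ is not uniform near a transition, and the bounded term in~\eqref{eq:time}
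depends on $p_0$. We have not addressed the information bottleneck, for which
slowing down is argued in~\cite{abot} by comparison with tangent RD problems.

\appendices

\section{Proof of Proposition~\ref{prop:jacobian}}
\label{app:jacobian}

\begin{IEEEproof}
Differentiating~\eqref{eq:AB} by the product rule and using~\eqref{eq:one}
gives $J=I-A^\intercal$. The entries of $A$ are positive, so $J\ne0$ if
$m\ge2$. By~\eqref{eq:one} the rows of $A$ sum to $1$. Hence the range of $J$
lies in $H$, and the eigenvalues of $A$ have modulus at most $1$.
By~\eqref{eq:A},
\begin{equation}\label{eq:form}
  \langle w,A^\intercal u\rangle=\sum_xp(x)\frac{Z_w(x)Z_u(x)}{Z(x)^2} .
\end{equation}
Thus $A^\intercal$ is self-adjoint and positive semidefinite, and its
eigenvalues lie in $[0,1]$.

It remains to show that $A^\intercal u=0$ forces $u=0$. Taking $w=u$
in~\eqref{eq:form} gives $Z_u=0$. For small $t>0$, the vector $q:=p_\beta+tu$
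is then positive and has $Z_q=Z$. So
$q(\hatx|x):=q(\hatx)e^{-\beta d(x,\hatx)}/Z(x)$ is a channel, and
by~\eqref{eq:one} its output distribution is $q$. Its
Lagrangian~\eqref{eq:lagrangian} equals
\begin{equation*}
  \mathbb E\bigg[\log\frac{q(\hatX|X)}{q(\hatX)}+\beta d(X,\hatX)\bigg]
  =-\mathbb E[\log Z(X)] ,
\end{equation*}
the same value as at $t=0$. This channel is therefore a solution, and
uniqueness gives $u=0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sandwich}]
Write $h^+:=AB(p_\beta+h)-p_\beta$. The map~\eqref{eq:AB} is smooth near
$p_\beta$, so there are $C,r>0$ with $\|h^+-Jh\|\le C\|h\|^2$ for
$\|h\|\le r$. Since $\lambda^2<\lambda$, we can fix $M\ge1/r$ so large that
\begin{equation*}
  C/M+(\lambda+C/M)^2\le\lambda .
\end{equation*}
Let $\|h\|\le1/M$. Then $\|h^+\|\le(\lambda+C/M)\|h\|$ by~\eqref{eq:linear},
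and so
\begin{equation}\label{eq:key}
  \|h^+-Jh\|+M\|h^+\|^2\le\lambda M\|h\|^2 .
\end{equation}
The triangle inequality, with~\eqref{eq:linear} and~\eqref{eq:key}, now gives
\begin{align*}
  U(h^+)&\le\|Jh\|+\|h^+-Jh\|+M\|h^+\|^2\le\lambda U(h),\\
  L(h^+)&\ge|\langle v,Jh\rangle|-\|h^+-Jh\|-M\|h^+\|^2\ge\lambda L(h).
\end{align*}
By~\eqref{eq:key} we also have $\|h^+\|\le\|h\|$, so both bounds can be
iterated. As $L(h)\le\|h\|\le U(h)$, this proves~\eqref{eq:sandwich}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $p_0\in G$, that is, $L(h_0)>0$. Then $M\|h_0\|^2<\|h_0\|$, so
Lemma~\ref{lem:sandwich} applies. By equivalence of norms, there are
$b_1,b_2>0$ with $b_1\lambda^k\le\|h_k\|_1\le b_2\lambda^k$ for all $k$. For
$\varepsilon\le b_1$, the integer $k=k(p_0,\varepsilon)$ is thus finite and
positive, and
\begin{equation*}
  b_1\lambda^k<\varepsilon\le b_2\lambda^{k-1}.
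\end{equation*}
Taking logarithms yields~\eqref{eq:time}.

For $\delta\le\min_{\hatx}p_\beta(\hatx)$, a uniform point of $B(\delta)$ has
the form $p_\beta+\delta u$, with $u$ uniform on $D:=\{u\in H:\|u\|_1\le1\}$.
This point lies outside $G$ exactly when
\begin{equation*}
  |\langle v,u\rangle|\le\delta M\|u\|^2 .
\end{equation*}
Here $\|u\|$ is bounded on $D$, and $v$ is a unit vector of $H$. The condition
therefore confines $u$ to a slab of width $O(\delta)$ in the fixed convex body
$D$, which has probability $O(\delta)$.
\end{IEEEproof}

\section{Proofs of Corollary~\ref{cor:kernel} and
Proposition~\ref{prop:slow}}
\label{app:rest}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:kernel}]
The problem restricted to $S:=\supp p_\beta$ has the same minimum, so
$p_\beta$ is its unique solution. Its matrix~\eqref{eq:A} is the $S\times S$
block $A_S$ of $A$. By Proposition~\ref{prop:jacobian}, $A_S$ is
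diagonalizable with eigenvalues in $(0,1]$. The columns of $A$ outside $S$
vanish. Listing $S$ first, we have for some block $N$
\begin{equation*}
  A=\begin{pmatrix}A_S&0\\N&0\end{pmatrix}
   =P\begin{pmatrix}A_S&0\\0&0\end{pmatrix}P^{-1},
\end{equation*}
where $P:=\big(\begin{smallmatrix}I&0\\NA_S^{-1}&I\end{smallmatrix}\big)$.
All three claims follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:slow}]
Fix $\hatx$ and put $t_x:=p(x)e^{-\beta d(x,\hatx)}/Z(x)$. These positive
numbers sum to $1$ by~\eqref{eq:one}. The smallest eigenvalue of the
self-adjoint operator $A^\intercal$ is at most its Rayleigh quotient at the
coordinate vector of $\hatx$. Hence
\begin{equation*}
  \lambda_0\le A_{\hatx\hatx}
  =p_\beta(\hatx)\sum_x\frac{t_x^2}{p(x)}
  \le\frac{p_\beta(\hatx)}{\min_xp(x)} ,
\end{equation*}
and it remains to minimize over $\hatx$.
\end{IEEEproof}

\end{document}
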